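\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Lq}[1]{\big\|#1\big\|_{L^q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dom}{dom}

\title{Minimax Optimal Stochastic Proximal AUC Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
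We study one-pass maximization of the area under the ROC curve (AUC) with the
square surrogate and a convex penalty. For this problem Lei and Ying obtained
high-probability rates $\widetilde\cO(1/\sqrt T)$ for self-bounding penalties and
$\widetilde\cO(1/T)$ under quadratic growth. We give a variance-reduced proximal
algorithm with the same $\cO(d)$ memory and time per example. For \emph{every}
closed convex penalty admitting a minimizer $w^*$, its objective gap is
$\cO\big((1+\kappa\|w^*\|)^2(d+\log(1/\delta))/T\big)$ with probability $1-\delta$,
where $\kappa$ bounds the features. No growth condition, condition number or
factor $\log T$ is involved. The same analysis yields dimension-free rates without
factors $\log T$, and shows that the algorithm adapts to quadratic growth. Over
Euclidean balls we prove a lower bound that determines the minimax rate jointly
in the sample size, dimension, radius, confidence level and class proportion. The
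fast rate extends to smooth exp-concave losses.
\end{abstract}

\section{Introduction}

The AUC of a scoring function is the probability that it ranks a positive example
above a negative one. It is a standard criterion when one class is rare. When the
data form a long stream in high dimension, one wants to optimize it in a single
pass while storing only a few vectors. Stochastic gradient methods have this cost,
but they have to be adapted, because the AUC is an expectation over pairs.

Let $z=(x,y)$ and $z'=(x',y')$ be independent draws from a distribution $\rho$ on
$\R^d\times\{\pm1\}$, with $\|x\|\le\kappa$ in the Euclidean norm. Put
$p=\Pr(y=1)\in(0,1)$ and $\bar p=p(1-p)$. As in \citet{LY}, we use linear scores and
the square surrogate, and consider
\begin{equation}\label{eq:problem}
\min_{w\in\R^d}\ \phi(w):=f(w)+\Omega(w),\qquad
f(w)=\bar p\,\E\big[(1-w^\top(x-x'))^2\,\big|\,y=1,\,y'=-1\big].
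\end{equation}
The penalty $\Omega:\R^d\to\R\cup\{+\infty\}$ is proper, closed and convex, so
constraints are included. We assume only that the set $S^*$ of minimizers of $\phi$
is nonempty, and write $\phi^*$ for the minimum. Our question is how small
$\phi(w)-\phi^*$ can be made from $T$ examples at a cost of $\cO(d)$ per example.

\subsection{Related Work}

Three lines of work bear on this question.

The first concerns streaming AUC maximization, surveyed by \citet{YY}.
\citet{Gao} maintain covariance matrices, at cost $\cO(d^2)$. The saddle point
formulation of \citet{YWL} lowers the cost to $\cO(d)$. It led to rates
$\widetilde\cO(1/T)$ for an $\ell_1$ constraint \citep{Liu} and for strongly convex
penalties \citep{Natole}, where $\widetilde\cO$ hides logarithms. Our starting point is
the algorithm SPAUC of \citet{LY}. For penalties with
$\|\Omega'(w)\|^2\le A_1\Omega(w)+A_2$, they prove the rate
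$T^{-1/2}\log^{(3+\beta)/2}(T/\delta)$, $\beta>2$, with probability $1-\delta$. They
obtain $\widetilde\cO(1/T)$ if in addition
\begin{equation}\label{eq:qg}
\phi(w)-\phi^*\ge\sigma_\phi\dist(w,S^*)^2\quad\text{for all }w.
\end{equation}
In that result the step size depends on $\sigma_\phi$, and the explicit bound in the
proof contains a term of order
\begin{equation}\label{eq:LY}
\frac{\kappa^4\log^2(T)\log(T/\delta)}{\bar p^{\,2}\sigma_\phi^2\,T}.
\end{equation}
Later work includes variance reduction for a stored training set \citep{DS} and
gradient methods that pair consecutive examples \citep{YLWYY}.

The second concerns fast rates for stochastic approximation. \citet{BM} obtained
$\cO(1/T)$ for unpenalized least squares without strong convexity. The result
closest to ours is that of \citet{FB}, who allow general convex penalties. Under a
kurtosis assumption they bound the expected squared Mahalanobis distance to the
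solution by $\cO(1/T)$. That distance is only a lower bound on the objective gap.
For the gap in constrained problems they obtain $\cO(1/\sqrt T)$, and they leave a
non-asymptotic fast rate open even for the Euclidean ball. Streaming versions of
the variance reduction method SVRG \citep{JZ,XZ} have instance-dependent
guarantees for unconstrained, strongly convex problems \citep{FGKS,JP}. Newton-type
methods give $\widetilde\cO(d/T)$ for exp-concave losses on bounded domains, at a cost
of at least $d^2$ per example \citep{HAK,WZZ}.

The third concerns statistical limits without computational restrictions. Fast
rates are known for ridge regression \citep{HKZ} and for exp-concave empirical risk
minimization with a convex penalty \citep{YLZ}. For least squares with bounded
responses over a ball of radius $B$, \citet{Shamir} proved a lower bound of order
$(d+\kappa^2B^2)/T$ for large $T$, while the general upper bound is
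$d(1+\kappa^2B^2)/T$. \citet{VZ} drew attention to this gap, and showed that
constrained least squares does not attain the smaller rate.

\subsection{Main Contributions}

We show that the fast rate in \eqref{eq:problem} needs neither quadratic growth nor
a self-bounding penalty. Table~\ref{tab} compares the guarantees.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|l|}\hline
Method & Condition & Guarantee & Rate\\\hline
\citet{Liu} & $\ell_1$ constraint & gap, w.h.p. & $\widetilde\cO(1/T)$\\
\citet{Natole} & strongly convex $\Omega$ & expectation & $\widetilde\cO(1/T)$\\
\citet{LY} & self-bounding $\Omega$ & gap, w.h.p. & $\widetilde\cO(1/\sqrt T)$\\
\citet{LY} & the same and \eqref{eq:qg} & gap, w.h.p. & $\cO(\log^2T\log(T/\delta)/T)$\\
\citet{FB} & convex $\Omega$, kurtosis & distance, expectation & $\cO(d/T)$\\\hline
Corollary~\ref{cor:slow} & convex $\Omega$ & gap, w.h.p. & $\cO(1/\sqrt T+q/T)$\\
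Corollary~\ref{cor:fast}(1) & convex $\Omega$ & gap, w.h.p. & $\cO((d+q)/T)$\\
Corollary~\ref{cor:fast}(2) & \eqref{eq:qg}, $\sigma_\phi$ unknown & gap, w.h.p. & $\cO((\sigma_\phi^{-1}+q)/T)$\\\hline
\end{tabular}
\caption{Methods with $\cO(d)$ storage. Here $q=\log(e/\delta)$, and w.h.p.\ means with
probability $1-\delta$. The result of Flammarion and Bach is stated for pointwise least
squares.}\label{tab}
\end{table}

The algorithm combines known devices: proximal SVRG steps \citep{XZ}, fresh batches
of growing size \citep{FGKS}, and a geometrically decreasing ridge term \citep{AH}.
The main point of the analysis is that a ridge weight of order $q/n$ already makes a
stage of length $n$ contract the objective gap in $L^q$, whatever the penalty. The
bias of this weight is only of order $q/n$. The noise at the optimum enters each stage
once, as a fixed linear perturbation, and so can be measured in the geometry of the
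Hessian although the algorithm never estimates that matrix. Our results are as follows.

\begin{itemize}
\item We prove one instance-dependent high-probability bound (Theorem~\ref{thm:main}),
which gives all three rates in the lower part of Table~\ref{tab}. To our knowledge it is
the first $\cO(1/T)$ bound on the objective gap for arbitrary convex penalties by a
one-pass method with $\cO(d)$ cost, even in expectation.
\item We prove a matching lower bound over Euclidean balls, valid for every estimator of
$w$ regardless of its cost (Theorem~\ref{thm:lower}).
\item We extend the fast rate to smooth exp-concave losses, pairwise or pointwise
(Theorem~\ref{thm:smooth}).
\end{itemize}

These guarantees are for the algorithm below, and we make no new claim about the
iterates of SPAUC. The numerical constants are large and have not been optimized, and
we report no experiments.

\medskip\noindent\textbf{Organization of the paper.}
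Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:results} states its
guarantees. Section~\ref{sec:proofs} contains the proofs and Section~\ref{sec:conc} some
open questions. Auxiliary inequalities are collected in the appendix.

\section{Proposed Algorithm}\label{sec:alg}

We need unbiased gradients of $f$ that use neither $p$ nor the class means. For two
examples $z,z'$, let
\begin{equation}\label{eq:loss}
\ell(w;z,z')=\tfrac12(s-w^\top a)^2,\qquad s=\mathbb I_{[y\ne y']},\qquad
a=\tfrac12(y-y')(x-x').
\end{equation}
The all-pairs empirical risk of a batch $z_1,\dots,z_m$ is
$\hat f(w)=\binom m2^{-1}\sum_{i<j}\ell(w;z_i,z_j)$. Put $L=4\kappa^2$. A function is
called $L$-smooth if its gradient is $L$-Lipschitz.

\begin{proposition}\label{prop:unbiased}
The loss $\ell$ is symmetric in $(z,z')$, convex and $L$-smooth in $w$, and
$\E\,\ell(w;z,z')=f(w)$. For a vector $u$ fixed in advance, $\nabla\hat f(u)$ can be
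computed in one pass with $\cO(d)$ memory and $\cO(d)$ time per example.
\end{proposition}

\begin{proof}
If the labels agree then $\ell=0$. They differ with probability $2\bar p$, and then $a$ is
the positive feature vector minus the negative one. This gives symmetry and
unbiasedness. The Hessian $aa^\top$ lies between $0$ and $LI$. For the last claim,
maintain the class counts $m_\pm$ and the sums $b_\pm=\sum_{y_i=\pm1}x_i$ and
$c_\pm=\sum_{y_i=\pm1}(u^\top x_i)x_i$. Summing $(u^\top(x_i-x_j)-1)(x_i-x_j)$ over
positive $i$ and negative $j$ gives
\[
\tbinom m2\nabla\hat f(u)=m_-(c_+-b_+)+m_+(c_-+b_-)-(u^\top b_-)b_+-(u^\top b_+)b_-.
\qedhere
\]
\end{proof}

\noindent\textbf{Algorithm.} The inputs are $\kappa$, a confidence level $\delta\in(0,1)$
and a parameter $\nu\ge0$. All our fast rates use $\nu=0$. Set
\begin{equation}\label{eq:params}
q=\log\frac e\delta,\quad \lambda(t)=\frac{2^{18}Lq}{t}+\frac{\nu}{\sqrt t},\quad
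n_k=2^k,\quad\lambda_k=\lambda(n_k),\quad\eta_k=\frac{144}{n_k\lambda_k}.
\end{equation}
Start from $u_0=0$. Stage $k=1,2,\dots$ has three parts.
\begin{enumerate}[(i)]
\item Read $2n_k$ new examples and compute their all-pairs gradient
$g_k=\nabla\hat f(u_{k-1})$.
\item Set $w_1=u_{k-1}$. For $t=1,\dots,n_k$, read two new examples, let $\ell_t$ be their
loss, form $\tilde g_t=g_k+\nabla\ell_t(w_t)-\nabla\ell_t(u_{k-1})$, and set
\begin{equation}\label{eq:update}
w_{t+1}=\arg\min_w\ \eta_k\Big(\ip{\tilde g_t}{w}+\Omega(w)+\frac{\lambda_k}2\|w\|^2\Big)
+\frac12\|w-w_t\|^2.
\end{equation}
\item Set $u_k=n_k^{-1}\sum_{t=1}^{n_k}w_{t+1}$.
\end{enumerate}
After $T\ge8$ examples the output is $\hat w_T=u_K$, where $K$ is the number of
completed stages. Since $K$ stages use $8(2^K-1)$ examples, we have $T/16\le n_K\le T$.

The update \eqref{eq:update} is the proximal map of $\eta_k(1+\eta_k\lambda_k)^{-1}\Omega$
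at the point $(w_t-\eta_k\tilde g_t)/(1+\eta_k\lambda_k)$. Each example therefore costs
$\cO(d)$ operations and at most one proximal map, as in SPAUC. The algorithm is not
given $T$, $p$, $\sigma_\phi$ or the norm of a minimizer.

\section{Main Convergence Results}\label{sec:results}

Fix any $w^*\in S^*$, and define
\[
r=1+2\kappa\|w^*\|,\qquad H=\nabla^2f=\E[aa^\top],\qquad
\Sigma=4\Cov_z\big(\E_{z'}\nabla\ell(w^*;z,z')\big).
\]
Thus $\Sigma$ is the limiting covariance of $\sqrt m\,\nabla\hat f(w^*)$. Let $\sigma_H\ge0$
be the smallest eigenvalue of $H$, which may be zero. To measure how far $\phi$ is from
having quadratic growth, we use
\[
\cD(\mu)=\sup_w\big\{\mu\dist(w,S^*)^2-(\phi(w)-\phi^*)\big\}\in[0,\infty],\qquad\mu\ge0.
\]
Note that $\cD(0)=0$ for every penalty. Throughout, $C$ and $c$ are positive universal
constants whose values may change from line to line.

\subsection{General Convergence Rates}

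Our main theorem holds for each $\mu\ge0$. This parameter is not an input of the
algorithm, so it can be chosen to minimize the bound.

\begin{theorem}\label{thm:main}
Let $\Omega$ be proper, closed and convex with $S^*\ne\emptyset$. Let $T\ge8$, $\mu\ge0$,
$\lambda=\lambda(T)$, $M=(H+(\lambda+\mu)I)^{-1}$ and $\Sigma_M=M^{1/2}\Sigma M^{1/2}$.
With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\phi(\hat w_T)-\phi^*\le C\bigg(\frac{\tr\Sigma_M+q\|\Sigma_M\|_\op}{T}+\cD(\mu)
+\frac{\lambda}{\lambda+\sigma_H}\Big(\lambda\|w^*\|^2+\frac{r^2q}{T}\Big)\bigg).
\end{equation}
The right-hand side also bounds $\E[\phi(\hat w_T)-\phi^*]$.
\end{theorem}

A first consequence sharpens the general rate of \citet{LY}. The factors $\log T$
disappear, and the confidence level affects only a term of order $1/T$.

\begin{corollary}\label{cor:slow}
If $\nu>0$ and $T\ge8$, then with probability at least $1-\delta$,
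\[
\phi(\hat w_T)-\phi^*\le C\Big(\nu\|w^*\|^2+\frac{\kappa^2f(w^*)}{\nu}\Big)\frac1{\sqrt T}
+\frac{Cr^2\log(e/\delta)}{T}.
\]
\end{corollary}

When $\Omega\ge0$ and $\Omega(0)=0$, as assumed by Lei and Ying, we have
$f(w^*)\le\phi(0)=\bar p$.

\subsection{Fast Convergence Rates}

With $\nu=0$, one and the same algorithm satisfies the following three bounds.

\begin{corollary}\label{cor:fast}
Let $\nu=0$ and $T\ge8$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}[(1)]
\item For every proper closed convex $\Omega$ with $S^*\neq\emptyset$,
\[
\phi(\hat w_T)-\phi^*\le Cr^2\,\frac{d_{\rm eff}+\log(e/\delta)}{T},\qquad
d_{\rm eff}=\tr\big(H(H+\lambda(T)I)^{-1}\big)\le d.
\]
\item If \eqref{eq:qg} holds, then
\[
\sigma_\phi\dist(\hat w_T,S^*)^2\le\phi(\hat w_T)-\phi^*\le
\frac CT\Big(\frac{\kappa^2f(w^*)}{\sigma_\phi}+r^2\log\frac e\delta\Big).
\]
\item If $\dom\Omega\subseteq\{w:\|w\|\le B\}$ with $B>0$, then
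\[
\phi(\hat w_T)-\phi^*\le C\kappa B\sqrt{\frac{f(w^*)}{T}}+\frac{Cr^2\log(e/\delta)}{T}.
\]
\end{enumerate}
\end{corollary}

Part (1) replaces $\widetilde\cO(1/\sqrt T)$ by $\cO(d/T)$ for general penalties. Compared
with \eqref{eq:LY}, part (2) removes three powers of $\log T$, one power of
$1/\sigma_\phi$ and the factor $\bar p^{-2}$. The bounds are stated for a fixed time. To
have them at all times up to $T$, run the algorithm with $\delta/\log_2T$ in place of
$\delta$ and take a union bound over the at most $\log_2T$ stages.

Theorem~\ref{thm:main} also captures the behavior of the batch estimator. If $\Omega=0$,
$\sigma_H>0$ and $\nu=\mu=0$, the right-hand side of \eqref{eq:main} is at most
$C(\tr J+q\|J\|_\op)/T+\cO(T^{-2})$, where $J=H^{-1/2}\Sigma H^{-1/2}$. By the central limit
theorem for U-statistics \citep{H48}, $T$ times the gap of the all-pairs empirical
minimizer converges in law to $\frac12\|N(0,J)\|^2$.

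\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $d,T\ge1$, $p\in(0,1)$, $\kappa B\ge4$ and $0<\delta<1/16$, and put
\[
\mathcal R=\min\bigg\{\bar p,\ \ \frac{\kappa^2B^2\log(1/\delta)}{T}
+\min\Big\{\frac{\kappa^2B^2d}{T},\ \kappa B\sqrt{\frac{\bar p}{T}}\Big\}\bigg\}.
\]
Let $\hat w\in\R^d$ be any, possibly randomized, estimator based on $T$ examples. There is
a distribution with $\Pr(y=1)=p$ and $\|x\|\le\kappa$, for which $f$ has a global
minimizer of norm at most $B$, such that
$\Pr\big(f(\hat w)-\min f\ge c\mathcal R\big)>\delta$.
\end{theorem}

The theorem applies both to $\Omega=0$ and to the indicator of the ball of radius $B$.
For the latter, $r\le3\kappa B$ and $f(w^*)\le\bar p$, so parts (1) and (3) of
Corollary~\ref{cor:fast} attain the second entry of $\mathcal R$. The zero vector attains
the first. Hence $\mathcal R$ is the minimax rate over the ball up to a universal
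constant, and our algorithm attains it whenever $\mathcal R<\bar p$.

The hard instances are least squares problems with constant response $1$. The proof
thus also shows that, for linear predictors, the gap discussed by \citet{VZ} closes at
its upper end, $d\kappa^2B^2/T$.

\subsection{Other Smooth Losses}

In this subsection $\ell(\cdot;z,z')$ is any loss that is convex and $L$-smooth on $\R^d$,
with finite mean $f$, and $w^*$ minimizes $\phi=f+\Omega$. We run the algorithm with this
$L$ and with $\nu=0$. In part (i) we now take $g_k$ to be the average gradient over $n_k$
disjoint pairs.

\begin{theorem}\label{thm:smooth}
Suppose that $\|\nabla\ell(w^*;z,z')\|\le G$ almost surely, and that
$\phi(w)-\phi^*\ge\frac12(w-w^*)^\top H(w-w^*)$ for all $w$ and some $H\succeq0$. Let
$\Sigma=\Cov(\nabla\ell(w^*;z,z'))$, $M=(H+\lambda(T)I)^{-1}$ and $T\ge8$. With probability
at least $1-\delta$,
\[
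\phi(\hat w_T)-\phi^*\le\frac CT\Big(\tr\Sigma_M+q\|\Sigma_M\|_\op
+q\big(L\|w^*\|^2+G^2/L\big)\Big).
\]
In particular, suppose that $\dom\Omega$ has diameter at most $D$, and that on this set
$e^{-\alpha\ell}$ is concave and $\|\nabla\ell\|\le G$. Then the bound holds with
$\tr\Sigma_M+q\|\Sigma_M\|_\op$ replaced by $(\alpha^{-1}+GD)(d+q)$.
\end{theorem}

This covers the pairwise logistic loss on a bounded domain. It also covers pointwise
losses, by ignoring $z'$. For least squares with bounded data it gives a fast rate for
the objective gap in the composite problem of \citet{FB}. \citet{Koren} asked whether
$\widetilde\cO(d/\varepsilon)$ samples suffice for stochastic exp-concave optimization with
time linear in $d$ per iteration, a question reported as open by \citet{WZZ}.
Theorem~\ref{thm:smooth} gives a positive answer for losses that are convex and
$\cO(d)$-smooth on $\R^d$. It does not address nonsmooth losses.

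\section{Proofs}\label{sec:proofs}

Section~\ref{sec:prop} records properties of the objective. Sections~\ref{sec:inner}
and~\ref{sec:batch} treat the proximal steps and the batch gradient of a single stage.
Section~\ref{sec:stage} combines them into a contraction, from which the upper bounds
follow in Sections~\ref{sec:pgen} and~\ref{sec:pfast}. The lower bound is proved in
Section~\ref{sec:plower}.

We write $\|X\|_{L^q}=(\E|X|^q)^{1/q}$, $\|w\|_M^2=w^\top Mw$ and
$D_f(w,v)=f(w)-f(v)-\ip{\nabla f(v)}{w-v}$, and we often omit the arguments $z,z'$ of
$\ell$. For $\lambda\ge0$ define
\begin{align*}
\cE_\lambda(w)&=\phi(w)-\phi^*+\tfrac\lambda2\|w-w^*\|^2,\\
V_\lambda(w,v)&=L^{-1}\E\|\nabla\ell(w)-\nabla\ell(v)\|^2+\lambda\|w-v\|^2,
\end{align*}
where the expectation is over a fresh pair of examples. For the square loss we put
$G=\sqrt L\,r$. We may assume that $\cD(\mu)<\infty$.

\subsection{Properties of Objective Functions}\label{sec:prop}

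\begin{lemma}\label{lem:V}
For any convex $L$-smooth loss and all $w$, we have $D_f(w,w^*)\le\phi(w)-\phi^*$ and
$V_\lambda(w,w^*)\le2\cE_\lambda(w)$.
\end{lemma}

\begin{proof}
The first inequality is the optimality condition $-\nabla f(w^*)\in\partial\Omega(w^*)$.
Lemma~\ref{lem:smooth}, applied to $\ell$ and averaged, gives $V_0(w,w^*)\le2D_f(w,w^*)$.
The second inequality follows.
\end{proof}

For the square loss we use the decomposition of \citet{H48},
\begin{equation}\label{eq:hoeff}
\nabla\ell(w^*;z,z')-\nabla f(w^*)=\xi_1(z)+\xi_1(z')+\xi_2(z,z'),
\end{equation}
where $\xi_1(z)=\E_{z'}\nabla\ell(w^*;z,z')-\nabla f(w^*)$. The kernel $\xi_2$ has mean zero in
each argument when the other is fixed. The three terms on the right are therefore
uncorrelated, and $\Sigma=\Cov(2\xi_1)$.

\begin{lemma}\label{lem:square}
For the loss \eqref{eq:loss} the following hold.
\begin{enumerate}[(a)]
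\item Almost surely, $\nabla\ell(w^*)$ lies in the range of $H$ and has norm at most $G$.
Moreover, $\Sigma\preceq2r^2H$ and $\tr\Sigma\le4Lf(w^*)$.
\item Let $\lambda>0$ and $M=(H+(\lambda+\mu)I)^{-1}$. For all $w\in\dom\Omega$ and all $\zeta$
in the range of $H$,
\begin{equation}\label{eq:curv}
(\lambda+\sigma_H)\|w-w^*\|^2\le2\cE_\lambda(w),\qquad
\ip{\zeta}{w-w^*}^2\le\|\zeta\|_M^2\big(3\cE_\lambda(w)+\cD(\mu)\big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\nabla\ell(w^*)=(a^\top w^*-s)a$ with $|a^\top w^*-s|\le r$ and $\|a\|^2\le L$.
Since $H=\E[aa^\top]$, the vector $a$ is almost surely orthogonal to $\ker H$. By
\eqref{eq:hoeff},
\[
\Sigma\preceq2\Cov(\nabla\ell(w^*))\preceq2\,\E\big[(a^\top w^*-s)^2aa^\top\big].
\]
Both bounds on $\Sigma$ follow, the second because $\E(a^\top w^*-s)^2=2f(w^*)$.

(b) Lemma~\ref{lem:V} gives $\frac12\|w-w^*\|_H^2\le\phi(w)-\phi^*$. This proves the first
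inequality, and shows that $S^*\subseteq w^*+\ker H$. Let $e$ be the orthogonal projection
of $w-w^*$ onto the range of $H$. Then $\|e\|\le\dist(w,S^*)\le\|w-w^*\|$, so
\[
e^\top M^{-1}e\le\|w-w^*\|_H^2+\lambda\|w-w^*\|^2+\mu\dist(w,S^*)^2
\le3\cE_\lambda(w)+\cD(\mu).
\]
Now apply the Cauchy--Schwarz inequality to $\ip\zeta{w-w^*}=\ip\zeta e$.
\end{proof}

\subsection{Progress of the Proximal Steps}\label{sec:inner}

Until the end of Section~\ref{sec:stage} we fix a stage $k$, and write
$n,\lambda,\eta,g,u,u^+$ for $n_k,\lambda_k,\eta_k,g_k,u_{k-1},u_k$. By \eqref{eq:params},
\begin{equation}\label{eq:small}
Lq/n\le2^{-18}\lambda,\qquad n\eta\lambda=144,\qquad24\eta Lq\le1/72.
\end{equation}
Given $u$ and $g$, part (ii) of the stage is a stochastic proximal method for the
strongly convex function
\begin{equation}\label{eq:Q}
Q(w)=\phi(w)-\phi^*+\tfrac\lambda2\big(\|w\|^2-\|w^*\|^2\big)+\ip{g-\nabla f(u)}{w-w^*}.
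\end{equation}
Let $v$ be the minimizer of $Q$. The next proof offsets conditional variances against a
negative drift, an idea also used by \citet{LY}. We do so at the level of $q$-th moments,
which avoids a union bound over time.

\begin{lemma}\label{lem:inner}
For any convex $L$-smooth loss, conditionally on $u$ and $g$,
\[
\Lq{Q(u^+)-Q(v)}\le V_\lambda(u,v)/72.
\]
\end{lemma}

\begin{proof}
Put $g_v=g-\nabla f(u)+\nabla f(v)$ and $\Psi(w)=Q(w)-Q(v)-D_f(w,v)$. Up to an additive
constant, $\Psi(w)$ equals $\Omega(w)+\frac\lambda2\|w\|^2+\ip{g_v}w$. Thus $\Psi$ is convex,
$\Psi(v)=0$ and $0\in\partial Q(v)=\partial\Psi(v)$. Hence $\Psi\ge0$. Let $e_t=w_t-v$ and
\[
h_t=\tilde g_t-g_v=\big[\nabla\ell_t(w_t)-\nabla\ell_t(v)\big]
-\big[\nabla\ell_t(u)-\nabla\ell_t(v)-\nabla f(u)+\nabla f(v)\big].
\]
By \eqref{eq:update}, $w_{t+1}$ minimizes the $1$-strongly convex function
$\eta\Psi(w)+\frac12\|w-w_t+\eta h_t\|^2$. Comparing with its value at $v$ gives the one-step
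inequality
\begin{equation}\label{eq:onestep}
\|e_{t+1}\|^2+2\eta\Psi(w_{t+1})\le\|e_t-\eta h_t\|^2.
\end{equation}
If $e_1=u-v=0$, induction gives $h_t=0$ and $w_t=v$ for all $t$, and the lemma holds. So
assume $e_1\ne0$.

Let $\E_t$ denote expectation over the $t$-th pair given the past. Put $V=V_0(u,v)$ and
$A_t=\ip{e_t}{\nabla f(w_t)-\nabla f(v)}$. Convexity, smoothness and Lemma~\ref{lem:smooth} give
\begin{equation}\label{eq:A}
0\le D_f(w_t,v)\le A_t\le L\|e_t\|^2,\qquad\E_t\ip{e_t}{h_t}=A_t,\qquad
\E_t\|h_t\|^2\le2L(A_t+V).
\end{equation}
Consider the positive potential
\[
W_t=\|e_t\|^2+\|e_1\|^2+\eta\sum_{i=1}^{t-1}\big(\Psi(w_{i+1})+A_i\big).
\]
By \eqref{eq:onestep}, $W_{t+1}\le W_t+\Delta_t$, where
\[
\Delta_t=Y_t+\eta A_t,\qquad Y_t=-2\eta\ip{e_t}{h_t}+\eta^2\|h_t\|^2.
\]
We check the hypotheses of Lemma~\ref{lem:drift}. Since
$\|h_t\|\le L(\|e_t\|+2\|e_1\|)\le L\sqrt{5W_t}$, we get from \eqref{eq:small}
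\[
|Y_t|\le\eta\|h_t\|\sqrt{W_t}\,(2+\sqrt5\,\eta L)\le\eta\|h_t\|\sqrt{5W_t}.
\]
Together with $A_t\le LW_t$, this gives $q\Delta_t\le6\eta LqW_t\le W_t$. By \eqref{eq:A},
\begin{align*}
\E_t\Delta_t&\le-\eta A_t+2\eta^2L(A_t+V),\\
\E_t\Delta_t^2&\le10\eta^2W_t\,\E_t\|h_t\|^2+2\eta^2A_t^2\le22\eta^2LW_t(A_t+V).
\end{align*}
Therefore, using $q\ge1$ and \eqref{eq:small},
\[
\E_t\Delta_t+\frac{q\,\E_t\Delta_t^2}{W_t}\le-\eta A_t+24\eta^2Lq(A_t+V)\le\frac{\eta V}{72}.
\]
Applying Lemma~\ref{lem:drift} for $t=1,\dots,n$ and using $n\eta\lambda=144$, we obtain
\[
\Lq{W_{n+1}}\le2\|e_1\|^2+\frac{n\eta V}{72}=\frac{n\eta}{72}V_\lambda(u,v).
\]
Finally, $Q(w_{t+1})-Q(v)\le\Psi(w_{t+1})+A_{t+1}$ and $\eta A_{n+1}\le\|e_{n+1}\|^2$ by
\eqref{eq:A}. Convexity of $Q$ then gives $0\le n\eta\,(Q(u^+)-Q(v))\le W_{n+1}$.
\end{proof}

\subsection{Approximation of Gradients}\label{sec:batch}

We split the error of the batch gradient into the noise at the optimum and a remainder:
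\[
g-\nabla f(u)=\zeta+\chi,\qquad\zeta=\nabla\hat f(w^*)-\nabla f(w^*).
\]
Let $M=(H+(\lambda+\mu)I)^{-1}$, with the $\lambda$ of the current stage.

\begin{lemma}\label{lem:batch}
Conditionally on $u$,
\begin{align}
\Lq{\|\chi\|^2}&\le2^{-14}\lambda V_\lambda(u,w^*),\label{eq:chi}\\
\Lq{\|\zeta\|_M^2}&\le\frac{2\tr\Sigma_M+8q\|\Sigma_M\|_\op}{n}
+\frac{144q^2G^2}{n^2(\lambda+\sigma_H)}.\label{eq:zeta}
\end{align}
\end{lemma}

\begin{proof}
The vector $\chi$ is a U-statistic of $2n$ examples whose kernel is
$\nabla\ell(u)-\nabla\ell(w^*)$ minus its mean. This kernel has norm at most $2L\|u-w^*\|$ and
second moment at most $LV_0(u,w^*)$. As observed by \citet{H63}, such a statistic is the
average, over all orderings of the batch, of the mean of the kernel over $n$ disjoint
consecutive pairs. By Jensen's inequality, its moments are at most those of a mean of $n$
independent copies of the kernel. Lemma~\ref{lem:bern} gives
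\[
\Lq{\|\chi\|^2}\le\frac{10qL}{n}V_0(u,w^*)+\frac{8q^2L^2}{n^2}\|u-w^*\|^2,
\]
and \eqref{eq:chi} follows from \eqref{eq:small}.

By \eqref{eq:hoeff}, $\zeta=\zeta_1+\zeta_2$, where
\[
\zeta_1=\frac1{2n}\sum_{i=1}^{2n}2\xi_1(z_i),\qquad
\zeta_2=\binom{2n}2^{-1}\sum_{j=2}^{2n}X_j,\qquad X_j=\sum_{i<j}\xi_2(z_i,z_j).
\]
Both $2\xi_1$ and $\xi_2$ have Euclidean norm at most $4G$. Their squared $M$-norms are
thus at most $b^2:=16G^2/(\lambda+\sigma_H)$. Lemma~\ref{lem:bern}, applied to the vectors
$2M^{1/2}\xi_1(z_i)$, gives
\[
\Lq{\|\zeta_1\|_M^2}\le\frac{\tr\Sigma_M+4q\|\Sigma_M\|_\op}{n}+\frac{q^2b^2}{2n^2}.
\]
Given $z_j$, the summands of $X_j$ are independent and centered, so Lemma~\ref{lem:rio}
gives $\Lq{\|X_j\|_M^2}\le2q(j-1)b^2$. The $X_j$ are themselves martingale differences.
A second application of Lemma~\ref{lem:rio} gives
\[
\Lq{\|\zeta_2\|_M^2}\le4q^2b^2\binom{2n}2^{-1}\le\frac{4q^2b^2}{n^2}.
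\]
Now \eqref{eq:zeta} follows from $\|\zeta\|_M^2\le2\|\zeta_1\|_M^2+2\|\zeta_2\|_M^2$.
\end{proof}

\subsection{Contraction over One Stage}\label{sec:stage}

For $t>0$ let $M(t)=(H+(\lambda(t)+\mu)I)^{-1}$ and
\[
\epsilon(t)=\frac{\tr\Sigma_{M(t)}+q\|\Sigma_{M(t)}\|_\op}{t}+\cD(\mu)
+\frac{\lambda(t)^2\|w^*\|^2+q^2G^2/t^2}{\lambda(t)+\sigma_H}.
\]

\begin{proposition}\label{prop:stage}
We have $\Lq{\cE_\lambda(u^+)}\le\frac1{16}\Lq{V_\lambda(u,w^*)}+C\epsilon(n)$.
\end{proposition}

\begin{proof}
Rewrite \eqref{eq:Q} as $Q(w)=\cE_\lambda(w)+\ip{\zeta+\chi+\lambda w^*}{w-w^*}$. We absorb the
linear term into $\cE_\lambda$, as in offset arguments for least squares \citep{LRS}. The
vector $\zeta$ lies in the range of $H$ by Lemma~\ref{lem:square}(a). So \eqref{eq:curv}
and Young's inequality give, for all $w\in\dom\Omega$,
\begin{align*}
|\ip\zeta{w-w^*}|&\le3\|\zeta\|_M^2+\tfrac1{12}\cD(\mu)+\tfrac14\cE_\lambda(w),\\
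|\ip\chi{w-w^*}|&\le4\|\chi\|^2/\lambda+\tfrac18\cE_\lambda(w),\\
|\ip{\lambda w^*}{w-w^*}|&\le4\lambda^2\|w^*\|^2/(\lambda+\sigma_H)+\tfrac18\cE_\lambda(w).
\end{align*}
Hence $\cE_\lambda(w)\le2Q(w)+2Z$, where
\[
Z=3\|\zeta\|_M^2+\frac{\cD(\mu)}{12}+\frac{4\|\chi\|^2}{\lambda}
+\frac{4\lambda^2\|w^*\|^2}{\lambda+\sigma_H}.
\]
Since $Q(v)\le Q(w^*)=0$, it follows that
\[
\cE_\lambda(v)\le2Z,\qquad\cE_\lambda(u^+)\le2\big(Q(u^+)-Q(v)\big)+2Z.
\]
By the first of these and Lemma~\ref{lem:V},
\[
V_\lambda(u,v)\le2V_\lambda(u,w^*)+2V_\lambda(v,w^*)\le2V_\lambda(u,w^*)+8Z.
\]
We raise the conditional bounds of Lemmas~\ref{lem:inner} and~\ref{lem:batch} to the power
$q$ and take expectations. Minkowski's inequality then gives
\[
\Lq{\cE_\lambda(u^+)}\le\tfrac1{18}\Lq{V_\lambda(u,w^*)}+3\Lq Z,\qquad
\Lq Z\le2^{-12}\Lq{V_\lambda(u,w^*)}+C\epsilon(n).
\]
It remains to note that $\frac1{18}+3\cdot2^{-12}\le\frac1{16}$.
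\end{proof}

\subsection{Proofs for General Convergence Rates}\label{sec:pgen}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gamma_k=\Lq{\cE_{\lambda_k}(u_k)}$. Since $\sigma_H\le L\le\lambda_1$, we have
\[
V_{\lambda_1}(0,w^*)\le(L+\lambda_1)\|w^*\|^2\le2\lambda_1\|w^*\|^2\le4\epsilon(n_1).
\]
Proposition~\ref{prop:stage} thus gives $\gamma_1\le C\epsilon(n_1)$. This step does not
require $0\in\dom\Omega$. For $k\ge2$, Lemma~\ref{lem:V} and $\lambda_k\le\lambda_{k-1}$ give
$V_{\lambda_k}(u_{k-1},w^*)\le2\cE_{\lambda_{k-1}}(u_{k-1})$, whence
\[
\gamma_k\le\gamma_{k-1}/8+C\epsilon(n_k).
\]
For $t\le T$ we have $\lambda(T)\le\lambda(t)\le(T/t)\lambda(T)$, and so $M(t)\preceq M(T)$. The
matrix $\Sigma_M$ has the same eigenvalues as $\Sigma^{1/2}M\Sigma^{1/2}$, which is monotone in
$M$. Consequently $\epsilon(t)\le(T/t)^2\epsilon(T)$. Since $T/n_k\le16\cdot2^{K-k}$,
\begin{equation}\label{eq:final}
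\Lq{\phi(\hat w_T)-\phi^*}\le\gamma_K\le C\sum_{k=1}^K8^{k-K}\epsilon(n_k)
\le256\,C\epsilon(T)\sum_{k=1}^K2^{k-K}\le512\,C\epsilon(T).
\end{equation}
Because $q^2G^2/T^2=(Lq/T)(r^2q/T)\le\lambda(T)r^2q/T$, the quantity $\epsilon(T)$ is at most
the bracket in \eqref{eq:main}. The bound in expectation follows since $q\ge1$. The bound
in probability follows from Markov's inequality,
$\Pr(|X|>e\|X\|_{L^q})\le e^{-q}\le\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:slow}]
Write $\lambda=\lambda(T)$. Lemma~\ref{lem:square}(a) gives
\[
\|\Sigma_M\|_\op\le2r^2,\qquad
\tr\Sigma_M\le\min\Big\{2r^2d_{\rm eff},\ \frac{4Lf(w^*)}{\lambda+\mu}\Big\}.
\]
Also $L\|w^*\|^2\le r^2$. For all $\nu,\mu\ge0$, \eqref{eq:main} therefore implies
\begin{equation}\label{eq:simple}
\phi(\hat w_T)-\phi^*\le C\bigg(\frac1T\min\Big\{r^2d_{\rm eff},\frac{\kappa^2f(w^*)}{\lambda+\mu}\Big\}
+\cD(\mu)+\frac{\nu\|w^*\|^2}{\sqrt T}+\frac{r^2q}{T}\bigg).
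\end{equation}
Take $\mu=0$ and use $\lambda\ge\nu/\sqrt T$.
\end{proof}

\subsection{Proofs for Fast Convergence Rates}\label{sec:pfast}

\begin{proof}[Proof of Corollary~\ref{cor:fast}]
We apply \eqref{eq:simple} with $\nu=0$. For (1), take $\mu=0$. For (2), take
$\mu=\sigma_\phi$, for which $\cD(\mu)=0$. For (3), we have $\cD(\mu)\le4\mu B^2$, and we take
$\mu=(\kappa/B)\sqrt{f(w^*)/T}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
We repeat the argument with $\mu=0$ and with $\sigma_H$ replaced by $0$.
Lemmas~\ref{lem:V} and~\ref{lem:inner} were proved for general losses. The hypothesis on
$H$ gives $\|w-w^*\|_{H+\lambda I}^2\le2\cE_\lambda(w)$, so \eqref{eq:curv} holds for every
$\zeta\in\R^d$. Let $\hat f$ now be the average loss over the $n$ disjoint pairs. Then $\chi$
and $\zeta$ are means of $n$ independent centered vectors, and the summands of $\zeta$ have
covariance $\Sigma$ and norm at most $2G$. So \eqref{eq:chi} and \eqref{eq:zeta} follow
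directly from Lemma~\ref{lem:bern}. These are all the facts used in
Proposition~\ref{prop:stage} and in \eqref{eq:final}. The last term of $\epsilon(T)$ is
\[
\lambda(T)\|w^*\|^2+\frac{q^2G^2}{T^2\lambda(T)}\le\frac{Cq}{T}\big(L\|w^*\|^2+G^2/L\big),
\]
which proves the first claim.

In the exp-concave case let $\beta=\frac12\min\{\alpha,1/(4GD)\}$. Lemma~3 of \citet{HAK}
states that $D_\ell(w,w^*)\ge\frac\beta2\ip{\nabla\ell(w^*)}{w-w^*}^2$ for $w\in\dom\Omega$. By
Lemma~\ref{lem:V}, the hypothesis holds with
$H=\beta\,\E[\nabla\ell(w^*)\nabla\ell(w^*)^\top]\succeq\beta\Sigma$. Hence
$\Sigma_M\preceq\beta^{-1}I\preceq8(\alpha^{-1}+GD)I$.
\end{proof}

\subsection{Proof of the Lower Bound}\label{sec:plower}

We use the two-point method and Assouad's method \citep{Tsy}. In both constructions,
frequent small features force a large weight, and rare large features then have large
residuals. The one-dimensional construction is in the spirit of \citet{Shamir}. The
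second lets a single large weight create noise in many coordinates at once.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By rescaling, assume $\kappa=1$ and $B\ge4$. The map $(x,y)\mapsto(-x,-y)$ preserves $f$, so
assume $p\le1/2$. Let $x=0$ on the negative class, and let $P$ be the law of $x$ on the
positive class. Then
\[
f(w)=\bar p\,R(w),\qquad R(w)=\E_P(1-w^\top x)^2.
\]
Put $N=pT\le2\bar pT$. For two choices $P,P'$, the Kullback--Leibler divergence between the
laws of the whole sample is $N\,\mathrm{KL}(P\|P')$. We show that, for each of
\[
R_1=\min\Big\{1,\frac{B^2\log(1/\delta)}{N}\Big\},\qquad
R_2=\min\Big\{1,\frac{B^2d}{N},\frac{B}{\sqrt N}\Big\},
\]
some admissible $P$ gives $R(\hat w)-\min R\ge cR_i$ with probability greater than $\delta$.
This suffices, because $\bar p\max\{R_1,R_2\}\ge\mathcal R/4$. Index the coordinates by
$0,\dots,d-1$, with unit vectors $\mathbf e_j$.

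\medskip\noindent\emph{The confidence term.}
For $t\in[1,2]$, let $P_t$ put mass $\theta_t=t/(t+B^2)$ at $\mathbf e_0$ and the remaining
mass at $\mathbf e_0/B$. Then $R$ is minimized at $\omega_t\mathbf e_0$, where
$\omega_t=1+(B-1)/(t+1)\in[1,B]$, and
\[
R(w)-\min R=\E_{P_t}[x_0^2]\,(w_0-\omega_t)^2\ge B^{-2}(w_0-\omega_t)^2.
\]
Choose $\alpha>0$ with $\alpha^2=R_1/2$. We have $\omega_1-\omega_{1+\alpha}\ge B\alpha/12$ and
$0\le\theta_{1+\alpha}-\theta_1\le\alpha\theta_1(1-\theta_1)$. Bounding the divergence by the
$\chi^2$ divergence gives
\[
N\,\mathrm{KL}(P_{1+\alpha}\|P_1)\le N\frac{(\theta_{1+\alpha}-\theta_1)^2}{\theta_1(1-\theta_1)}
\le\frac{N\alpha^2}{B^2}\le\frac12\log\frac1\delta.
\]
Consider the test that selects whichever of $\omega_1,\omega_{1+\alpha}$ is nearer to
$\hat w_0$. By Lemma~\ref{lem:test}, under one of the two laws it errs with probability at
least $\sqrt\delta/4>\delta$. When it errs, $R(\hat w)-\min R\ge\alpha^2/576$.

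\medskip\noindent\emph{The dimension term.}
If $d=1$ then $R_2\le R_1$, so assume $d\ge2$. Let
\[
m=\min\big\{d-1,\lceil\sqrt N/B\rceil\big\},\qquad
\alpha^2=\frac1{48}\min\Big\{\frac1m,\frac{mB^2}{N}\Big\},\quad\alpha>0.
\]
Since $1/m\ge\frac12\min\{1,B/\sqrt N\}$ and $m\ge\min\{d/2,\sqrt N/B\}$, we have
$\alpha^2\ge R_2/96$. Define $\theta\in(0,1)$ by
\begin{equation}\label{eq:theta}
(1-\theta)/B^2=\theta(1-\alpha^2)/4.
\end{equation}
As $B\ge4$ and $\alpha\le1/2$, this gives $3/B^2\le\theta\le6/B^2$.

For $\tau\in\{\pm1\}^m$, let $P_\tau$ put mass $1-\theta$ at $\mathbf e_0/B$, and mass
$\theta(1\pm\alpha\tau_j)/(2m)$ at $(\mathbf e_0\pm\mathbf e_j)/2$ for $j=1,\dots,m$. Expanding
the squares gives
\[
R(w)=\frac{1-\theta}{B^2}(w_0-B)^2+\frac{\theta(1-\alpha^2)}4(w_0-2)^2
+\frac\theta{4m}\sum_{j=1}^m\big(w_j+\alpha\tau_j(w_0-2)\big)^2.
\]
By \eqref{eq:theta}, a minimizer is given by $w_0^*=(B+2)/2$ and
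$w_j^*=-\alpha\tau_j(B-2)/2$ for $1\le j\le m$, with all other coordinates zero. Since
$m\alpha^2\le1$, we have $\|w^*\|^2\le B^2/2+2\le B^2$. Put $\Delta=\hat w-w^*$. The
inequality $(a+b)^2\ge a^2/2-b^2$ gives
\[
R(\hat w)-\min R=\frac{\theta(1-\alpha^2)}2\Delta_0^2
+\frac\theta{4m}\sum_{j=1}^m(\Delta_j+\alpha\tau_j\Delta_0)^2
\ge\frac\theta{8m}\sum_{j=1}^m\Delta_j^2.
\]
Set $\hat\tau_j=1$ if $\hat w_j<0$ and $\hat\tau_j=-1$ otherwise. Let $F$ be the fraction of
indices with $\hat\tau_j\ne\tau_j$. At each such index $|\Delta_j|\ge\alpha B/4$, so
$R(\hat w)-\min R\ge3\alpha^2F/128$.

If $\tau$ and $\tau'$ differ in one coordinate, then
\[
N\,\mathrm{KL}(P_\tau\|P_{\tau'})=\frac{N\theta\alpha}{m}\log\frac{1+\alpha}{1-\alpha}
\le\frac{24N\alpha^2}{mB^2}\le\frac12.
\]
For uniformly random $\tau$, Lemma~\ref{lem:test} therefore gives
$\Pr(\hat\tau_j\ne\tau_j)\ge1/4$ for each $j$. Thus $\E F\ge1/4$, and since $F\le1$ we get
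$\Pr(F\ge1/8)\ge1/7>\delta$. The same bound holds for some fixed $\tau$, and on this event
$R(\hat w)-\min R\ge3\alpha^2/1024\ge cR_2$.
\end{proof}

\section{Conclusion}\label{sec:conc}

One pass with $\cO(d)$ memory suffices for a high-probability rate $\cO(1/T)$ in
square-loss AUC maximization with an arbitrary convex penalty. Over Euclidean balls the
resulting bound is minimax optimal, so the streaming restriction costs only a constant
factor there.

Several questions remain. The schedule \eqref{eq:params} depends on $\delta$, and its
constants would have to be much smaller for practical use. We do not know whether SPAUC
itself satisfies Corollary~\ref{cor:fast}(1) for some choice of step sizes. Finally, our
contraction argument relies on smoothness and on bounded features, so nonsmooth losses
and heavy-tailed data need further ideas.

\appendix
\section{Lemmas}

The first lemma is part of Theorem~2.1.5 of \citet{Nes}.

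\begin{lemma}\label{lem:smooth}
If $h:\R^d\to\R$ is convex and $L$-smooth, then for all $w,v$,
\[
\|\nabla h(w)-\nabla h(v)\|^2\le\min\big\{2LD_h(w,v),\ L\ip{\nabla h(w)-\nabla h(v)}{w-v}\big\}.
\]
\end{lemma}

\begin{lemma}\label{lem:drift}
Let $q\ge1$ and $\beta\ge0$ be constants. Let $W>0$ be $\mathcal F$-measurable, and let
$0\le W'\le W+\Delta$, with $W$ and $\Delta$ bounded. If
\[
q\Delta\le W\qquad\text{and}\qquad
\E[\Delta\,|\,\mathcal F]+q\,\E[\Delta^2\,|\,\mathcal F]/W\le\beta,
\]
then $\|W'\|_{L^q}\le\|W\|_{L^q}+\beta$.
\end{lemma}

\begin{proof}
We have $(W')^q\le W^qe^{q\Delta/W}$, and $e^x\le1+x+x^2$ for $x\le1$. Hence
$\E[(W')^q\,|\,\mathcal F]\le W^q(1+q\beta/W)\le(W+\beta)^q$, by Bernoulli's inequality.
Take expectations and apply Minkowski's inequality.
\end{proof}

The next lemma is a moment form of the vector Bernstein inequality. We include a proof
to fix the constants.

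\begin{lemma}\label{lem:bern}
Let $Y_1,\dots,Y_n$ be i.i.d.\ centered vectors with covariance $\Gamma$ and $\|Y_i\|\le b$.
For $q\ge1$, their mean $\bar Y$ satisfies
\[
\Lq{\|\bar Y\|^2}\le\frac{2\tr\Gamma+8q\|\Gamma\|_\op}{n}+\frac{2q^2b^2}{n^2}.
\]
\end{lemma}

\begin{proof}
Assume $b>0$. Let $S_t=\sum_{i<t}Y_i$ and $W_t=\|S_t\|^2+2q^2b^2$, with increments
$\Delta_t=2\ip{S_t}{Y_t}+\|Y_t\|^2$. Then $q\Delta_t\le\|S_t\|^2+q^2b^2+qb^2\le W_t$. Given the
past, $\Delta_t$ has mean $\tr\Gamma$ and second moment at most
$8\|\Gamma\|_\op\|S_t\|^2+2b^2\tr\Gamma$. So Lemma~\ref{lem:drift} applies with
$\beta=2\tr\Gamma+8q\|\Gamma\|_\op$, and gives $\|W_{n+1}\|_{L^q}\le2q^2b^2+n\beta$.
\end{proof}

\begin{lemma}\label{lem:rio}
For $q\ge1$ and bounded martingale differences $X_j$ in $\R^d$,
\[
\Lq{\|\textstyle\sum_jX_j\|^2}\le(2q-1)\sum_j\Lq{\|X_j\|^2}.
\]
\end{lemma}

\begin{proof}
For $d=1$ this is Theorem~2.1 of \citet{Rio} with exponent $2q$ (and orthogonality if
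$q=1$). In general, apply that case to $\ip\gamma{X_j}$, where $\gamma$ is an independent
standard Gaussian vector. For any $X$ independent of $\gamma$ we have
$\Lq{\ip\gamma X^2}=\Lq{\gamma_1^2}\Lq{\|X\|^2}$, and the Gaussian factor cancels.
\end{proof}

The last lemma combines the Bretagnolle--Huber and Pinsker inequalities
\citep[Section~2.4]{Tsy}.

\begin{lemma}\label{lem:test}
If $\mathrm{KL}(P\|P')\le K$, then the two error probabilities of any test between $P$ and
$P'$ sum to at least $\max\{e^{-K}/2,\ 1-\sqrt{K/2}\}$.
\end{lemma}

\end{document}
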